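\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\Reg}{\mathrm{Regret}_G(K)}

\title{A Telescoping Proof of the Regret Bound for\\
Decentralized Multi-Agent $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for optimistic $Q$-learning are usually proved by expanding
each estimate as a weighted sum of past samples and then studying the
weights. We give a proof with no weights. Summing the update rule yields one
identity, and this identity implies both optimism and the regret bound. We
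apply it to the main theorem of Lidard, Madhushani and Leonard, in which $M$
agents exchange samples over $\gamma$ hops of a network. That theorem is
false as printed. After two corrections to the algorithm, we prove the rate
$\mathcal O(\sqrt{\bar\chi MH^4SAT\iota})$ claimed at the end of its proof,
where $\bar\chi$ is a clique covering number, plus a start-up cost
logarithmic in $T$. The result holds for every network and has explicit
constants. Counterexamples show that none of the corrections can be omitted.
\end{abstract}

\section{Introduction and Related Work}

In cooperative multi-agent reinforcement learning (MARL), agents that face
the same environment can divide the work of exploring it. The benefit is
measured by \emph{group regret}, the total expected reward that the agents
lose while learning. With $S$ states, $A$ actions and $T$ steps grouped into
episodes of length $H$, a single $Q$-learner with a Hoeffding-style upper
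confidence bound (UCB) has regret $\tilde{\mathcal O}(\sqrt{H^4SAT})$
\cite{jin}. A group of $M$ isolated learners pays $M$ times as much. The aim
of communication is to reduce this factor to $\sqrt M$.

Lidard, Madhushani and Leonard \cite{lml} let agents forward samples for
$\gamma$ hops of a network. Their Theorem~1 asserts that the bonus
$c\sqrt{H^3\iota/(|\C|t)}$ gives group regret
\begin{equation}\label{eq:printed}
\mathcal O\big(\sqrt{MH^4SAT\iota}\big),\qquad \iota:=\log(SATM/p),
\end{equation}
with probability $1-p$. Here the agents are partitioned into $\bar\chi$
cliques of mutually reachable agents, $\C$ is the agent's clique, and $t$
counts the samples it has seen of a state-action pair. The last display of
their proof has an additional factor $\sqrt{\bar\chi}$.

This statement cannot be proved as it stands. Section~\ref{sec:counter} shows
that the bound needs the factor depending on $\bar\chi$ and also an additive
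term of order at least $M$. It shows further that the bonus is too small, and
that learning from samples generated outside one's clique can cause linear
regret. We therefore remove $|\C|$ from the bonus and have each agent learn
from its own clique. The model, the messages, the learning rate and the form
of the update remain those of \cite{lml}.

The argument in \cite{lml} relies on the single-agent proof of Jin et al.\
\cite{jin}, which is the simplest we know for this update rule. That proof
introduces the weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ and
establishes a three-part lemma about them. It then unrolls the update, applies
a weighted concentration inequality, bounds each estimate from both sides, and
rearranges a double sum. Bai et al.\ \cite{bai} treat concurrent agents by
adding a switching schedule and a perturbation analysis. Zheng et al.\
\cite{zheng} use a central server and further concentration inequalities to
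obtain the rate \eqref{eq:printed} with an additive
$\tilde{\mathcal O}(MH^4SA)$. Both works build on the same weights. Z.~Zhang
et al.\ \cite{zzj} avoid the weights by changing the update to a stagewise
average.

Several of our ingredients come from earlier work. Optimism by backward
induction and the loss of a factor $1+1/H$ per step are due to \cite{jin}.
Writing regret as a sum of action gaps is standard \cite{kl,yang}, and
H.~Zhang et al.\ \cite{zzx} sum the errors separately for each state-action
pair, using the weights. Comparing a stale estimate with the running one
follows \cite{bai}. Telescoping a step-size recursion is familiar from
stochastic gradient methods \cite{lsb}, and last-exit arguments are classical
in queueing theory.

This paper makes two contributions: (1) we replace the analysis of the weights
by a single identity, which gives a short proof of the corrected theorem and,
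for $M=1$, of Theorem~1 of \cite{jin}; and (2) we show by example why the
statement in \cite{lml} has to be corrected. The only outside result we use,
beyond the Bellman equations, is the Azuma--Hoeffding inequality.

\section{Mathematical Preliminaries}

Each of $M$ agents plays $K$ episodes in its own independent copy of one
Markov decision process (MDP), and $T=HK$. At step $h\in[H]$ the MDP has
deterministic rewards $r_h(x,a)\in[0,1]$ and transition law
$\mathbb P_h(\cdot\,|\,x,a)$. As in \cite{jin}, initial states are arbitrary
and may depend on earlier episodes. The optimal values lie in $[0,H]$ and
satisfy
\[
Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\quad V_h^*(x)=\max_aQ_h^*(x,a),\quad
V_{H+1}^*=0.
\]
In episode $k$, agent $m$ follows a policy $\pi_{m,k}$ and visits the pairs
$(x_{m,h}^k,a_{m,h}^k)$. The group regret is
\[
\Reg:=\sum_{m=1}^M\sum_{k=1}^K(V_1^*-V_1^{\pi_{m,k}})(x_{m,1}^k).
\]
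Fix $p\in(0,1)$. There is no regret if $A=1$, so we assume $A\ge2$. Then
$e^\iota\ge2MK/p>2$.

The agents are the vertices of an undirected graph $G$. The power graph
$G_\gamma$ joins agents at distance at most $\gamma$. We fix a partition of
$G_\gamma$ into the least possible number $\bar\chi$ of cliques.

We use the Azuma--Hoeffding inequality \cite{hoeffding} in the following form.
If $X_1,\dots,X_\ell$ are martingale differences, each lying in an interval of
length $L$ determined by the past, then for every $u>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{i=1}^\ell X_i>L\sqrt{\ell u}\Big)\le e^{-2u}.
\end{equation}

\section{MARL with Communication in Cliques}

\subsection{Algorithm}

After each step, an agent sends its transition and reward to its neighbors,
labeled with the step, the episode and its identity. A message advances one
hop per step, also across episode boundaries, and expires after $\gamma$ hops.
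We need one part of Assumption~1 of \cite{lml}.

\begin{assumption}[Message life]\label{as:life}
$0\le\gamma\le H$.
\end{assumption}

A step-$h$ transition thus reaches the sender's whole clique before step $h$
of the next episode. The timing and order of updates are not uniquely
specified in \cite{lml}. We process these transitions at that step, in the
order of their senders. Each agent knows the members of its clique.
Algorithm~\ref{alg} uses
\[
\alpha_t:=\frac{H+1}{H+t},\qquad b_t:=c\sqrt{\frac{H^3\iota}{t}},\qquad c\ge4,
\]
and writes $V_h(x):=\min\{H,\max_aQ_h(x,a)\}$ and $V_{H+1}:=0$. The bonus
agrees with the formula in \cite{lml} if the count in that formula is read as
the number of samples per clique member, $t/|\C|$.

\begin{algorithm}[h]
\caption{UCB-Hoeffding $Q$-learning for agent $m\in\C$}\label{alg}
\begin{algorithmic}[1]
\State $Q_h(x,a)\gets H$ and $N_h(x,a)\gets0$ for all $(h,x,a)$
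\For{$k=1,\dots,K$}
  \State observe $x_{m,1}^k$
  \For{$h=1,\dots,H$}
    \For{$j\in\C$ in increasing order, if $k>1$,}\label{line:clique}
      \State $(x,a,x')\gets(x_{j,h}^{k-1},a_{j,h}^{k-1},x_{j,h+1}^{k-1})$
      \State $t\gets N_h(x,a)+1$; \ $N_h(x,a)\gets t$
      \State $y\gets r_h(x,a)+V_{h+1}(x')+b_t$
      \State $Q_h(x,a)\gets(1-\alpha_t)Q_h(x,a)+\alpha_ty$
    \EndFor
    \State play the first maximizer of $Q_h(x_{m,h}^k,\cdot)$
    \State observe $x_{m,h+1}^k$; send and forward messages
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Q_{m,h}^k$ and $V_{m,h}^k$ be the step-$h$ tables of agent $m$ when it
acts at step $h$ of episode $k$. They depend only on earlier episodes, and
they define $\pi_{m,k}$. All members of a clique make the same updates, so
they hold the same tables. Moreover, the step-$h$ transitions of episode $k$
are processed while the next table still equals $V_{m,h+1}^k$. For the
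analysis we also process the transitions of episode $K$, which does not affect
the regret.

\subsection{Convergence proof}

We follow one table entry at a time.

\begin{definition}[History of an entry]
An \emph{entry} is a tuple $(\C,h,x,a)$. List the visits of members of $\C$ to
$(x,a)$ at step $h$ in order of episode and then of agent. Let $N\le|\C|K$ be
their number. Visit $t$ produces the $t$th update. We denote its target by
$y_t\ge0$ and its result by $q_t$, with $q_0=H$.
\end{definition}

\begin{definition}[Value error and noise]
If visit $t$ is made by agent $m$ in episode $k$ and leads to $x_t'$, put
\begin{align*}
\phi_t&:=(V_{m,h+1}^k-V_{h+1}^*)(x_t'),\\
\xi_t&:=V_{h+1}^*(x_t')-\mathbb P_hV_{h+1}^*(x,a).
\end{align*}
\end{definition}

With $q^*:=Q_h^*(x,a)$, the Bellman equation gives
\begin{equation}\label{eq:target}
y_t-q^*=\phi_t+\xi_t+b_t.
\end{equation}

We may draw $|\C|K$ independent next states for each entry in advance and
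reveal the $t$th at visit $t$ (see \cite[Sec.~4.6]{ls} for this device). The
$\xi_t$ of an entry are then independent and centered, and lie in an interval
of length $H$. Let $\mathcal E$ be the event that, for every entry and all
$0\le s<t\le|\C|K$,
\begin{equation}\label{eq:noise}
\Big|\sum_{s<i\le t}\xi_i\Big|\le2H\sqrt{(t-s)\iota}.
\end{equation}
There are at most $SAH(MK)^2\le e^{2\iota}$ such inequalities. By
\eqref{eq:azuma}, each fails with probability at most $2e^{-8\iota}$. Hence
$\Pr(\mathcal E)\ge1-p/2$.

The next three lemmas are deterministic. Write $\rho:=1+1/H$.

\begin{lemma}[Telescoping identity]\label{lem:id}
Let $q\in\mathbb R$ and $e_i:=q_i-q$. For $0\le s<t\le N$,
\begin{equation}\label{eq:id}
te_t+H\sum_{s<i\le t}e_i=se_s+(H+1)\sum_{s<i\le t}(y_i-q).
\end{equation}
In particular, if $e_t\ge0$, then
\begin{equation}\label{eq:sum}
\sum_{i=1}^te_{i-1}\le e_0+\rho\sum_{i=1}^t(y_i-q).
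\end{equation}
\end{lemma}

\begin{proof}
Multiplied by $H+i$, the $i$th update reads
\[
ie_i+He_i=(i-1)e_{i-1}+(H+1)(y_i-q).
\]
Sum over $s<i\le t$. For \eqref{eq:sum}, take $s=0$, drop the terms in $e_t$
and divide by $H$.
\end{proof}

In the rest of this section we take $q=q^*$.

\begin{lemma}[Optimism]\label{lem:opt}
On $\mathcal E$, every entry has $e_t\ge0$ for $0\le t\le N$. Consequently
$V_{m,h}^k\ge V_h^*$ for all $m,k,h$.
\end{lemma}

\begin{proof}
At each step the first claim implies the second, since $V_h^*\le H$. By
backward induction on $h$ we may thus assume that all $\phi_i\ge0$. Clearly
$e_0\ge0$. Fix $t\ge1$ and put $\theta:=b_t/2$. Let $s$ be the last index
before $t$ with $e_s\ge\theta$, or $0$ if there is none, and put $\ell:=t-s$.
Then $se_s\ge s\theta$, while $e_i<\theta$ for $s<i<t$. Also $b_i\ge2\theta$
for $i\le t$. Inserting \eqref{eq:target} and \eqref{eq:noise} into
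\eqref{eq:id} gives
\begin{align*}
(t+H)e_t&\ge s\theta-H\ell\theta+(H+1)\big(2\ell\theta-2H\sqrt{\ell\iota}\big)\\
&\ge(t+H\ell)\theta-4H^2\sqrt{\ell\iota}.
\end{align*}
This is nonnegative, because
$(t+H\ell)\theta\ge2\theta\sqrt{tH\ell}=cH^2\sqrt{\ell\iota}$.
\end{proof}

\begin{lemma}[Total error of an entry]\label{lem:entry}
Let $v_t:=V_{m,h}^k(x)$ when visit $t$ is made by agent $m$ in episode $k$. On
$\mathcal E$,
\[
\sum_{t=1}^N(v_t-q^*)\le\rho\sum_{t=1}^N\phi_t+6c\sqrt{H^3N\iota}
+2(|\C|-1)H^2\iota.
\]
\end{lemma}

\begin{proof}
Assume $N\ge1$ and put $R:=\sqrt{H^3N\iota}$. We have $e_0\le H\le2R$,
$\sum_t\xi_t\le2R$ and $\sum_tb_t\le2cR$. By Lemma~\ref{lem:opt} we may apply
\eqref{eq:sum}. Since $\rho\le2$ and $6+4c\le6c$,
\begin{equation}\label{eq:fresh}
\sum_{t=1}^N(q_{t-1}-q^*)\le\rho\sum_{t=1}^N\phi_t+6cR.
\end{equation}

It remains to compare $v_t$ with $q_{t-1}$. The action is greedy, so
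$v_t=\min\{H,q_s\}$, where $s$ counts the visits in earlier episodes and
$t-|\C|\le s<t$. As $q_i\ge(1-\alpha_i)q_{i-1}$, the $i$th update lowers the
clipped value $\min\{H,q_{i-1}\}$ by at most $H\alpha_i$. Hence
$v_t\le q_{t-1}+H\sum_{s<i<t}\alpha_i$. An index $i$ occurs here only when
$i<t<i+|\C|$. Therefore
\[
\sum_{t=1}^N(v_t-q_{t-1})\le(|\C|-1)H\sum_{i=1}^N\alpha_i
\le2(|\C|-1)H^2\iota,
\]
using $\sum_{i\le N}\alpha_i\le2H\log(1+N)\le2H\iota$. Add this to
\eqref{eq:fresh}.
\end{proof}

\begin{theorem}[Group regret with communication]\label{thm}
Under Assumption~\ref{as:life}, for every network, every $c\ge4$ and every
$p\in(0,1)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\begin{split}
\Reg\le{}&13c\sqrt{\bar\chi MH^4SAT\iota}\\
&+4(M-\bar\chi)H^3SA\iota
\end{split}
\end{equation}
with probability at least $1-p$.
\end{theorem}

\begin{proof}
Define the action gaps
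$g_{m,h}^k:=V_h^*(x_{m,h}^k)-Q_h^*(x_{m,h}^k,a_{m,h}^k)\in[0,H]$, and put
\[
\Delta_h:=\sum_{m,k}g_{m,h}^k,\qquad
\Phi_h:=\sum_{m,k}(V_{m,h}^k-V_h^*)(x_{m,h}^k).
\]
On $\mathcal E$, sum Lemma~\ref{lem:entry} over the $\bar\chi SA$ entries of
step $h$. Each pair $(m,k)$ contributes exactly one visit. So the left sides
add up to $\Phi_h+\Delta_h$, the $\phi_t$ add up to $\Phi_{h+1}$, and
$\sum\sqrt N\le\sqrt{\bar\chi SAMK}$ by Cauchy--Schwarz. We obtain
$\Phi_h+\Delta_h\le\rho\Phi_{h+1}+B$, where
\[
B:=6c\sqrt{\bar\chi MH^3SAK\iota}+2(M-\bar\chi)H^2SA\iota.
\]
Multiply by $\rho^{h-1}$ and sum over $h$. Since $\Phi_1\ge0$ and
$\Phi_{H+1}=0$,
\begin{equation}\label{eq:gaps}
\sum_{h=1}^H\Delta_h\le\sum_{h=1}^H\rho^{h-1}\Delta_h
\le H(\rho^H-1)B\le2HB.
\end{equation}

By the Bellman equation, the total gap $Y_{m,k}:=\sum_hg_{m,h}^k\in[0,H^2]$ of
a trajectory equals $V_1^*(x_{m,1}^k)$, minus its rewards, plus its centered
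noise terms. Reveal the trajectories in order of episode and then of agent.
Given the earlier trajectories and the initial states of episode $k$, the mean
of $Y_{m,k}$ is therefore $(V_1^*-V_1^{\pi_{m,k}})(x_{m,1}^k)$. By
\eqref{eq:azuma}, except with probability $e^{-2\iota}\le p/2$,
\[
\Reg\le\sum_{h=1}^H\Delta_h+H^2\sqrt{MK\iota}.
\]
Together with \eqref{eq:gaps} and $T=HK$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with the original bound]
The first term of \eqref{eq:main} is the leading term in the last display of
the proof in \cite{lml}. It absorbs the second term once
$K\ge MHSA\iota/\bar\chi$. If $M\le\bar\chi H$, the second term can be dropped
for every $K$ at the cost of a constant factor. Indeed, the regret is at most
$MT$, and $\min\{MT,MH^3SA\iota\}\le M\sqrt{H^3SAT\iota}$. When $\gamma$ is
the diameter of $G$, we have $\bar\chi=1$ and no sample is discarded. In
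either regime we then obtain exactly \eqref{eq:printed}.
\end{remark}

\begin{remark}[Single agent]
For $M=1$ we have $v_t\le q_{t-1}$, so the proof of Lemma~\ref{lem:entry} ends
at \eqref{eq:fresh}. Theorem~\ref{thm} is then Theorem~1 of \cite{jin}, for
the same algorithm.
\end{remark}

\section{Counterexamples}\label{sec:counter}

This section accounts for the differences between Theorem~\ref{thm} and the
statement in \cite{lml}. Nothing in it is needed for the proof above. All
examples have $A=2$, and implied constants may depend on $c$.

\subsection{The first episode}

\begin{proposition}[The printed bound fails]
No algorithm satisfies \eqref{eq:printed}, whatever the network.
\end{proposition}

\begin{proof}
Take $K=H=S=1$ and a fixed $p<1/2$. One action pays $1$ and the other pays
$0$. The agents act before any data exist. Thus, for one of the two
assignments of rewards, the regret is at least $M/2$ with probability at least
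$1/2$. But \eqref{eq:printed} is $\mathcal O(\sqrt{M\log M})$.
\end{proof}

For $\bar\chi=1$, this shows that \eqref{eq:main} needs an additive term of
order at least $M$. For $\gamma=0$, where the second term vanishes, it shows
that $\bar\chi$ cannot be deleted from the first.

\subsection{The size of the bonus}

Members of a clique receive the same samples, so their errors do not average
out further.

\begin{proposition}[The printed bonus fails]
Fix any $c>0$ and run Algorithm~\ref{alg} on the complete graph with
$\gamma=1$ and bonus $c\sqrt{H^3\iota/(Mt)}$. For large $M$ there is an
instance on which the right side of \eqref{eq:main} is $\mathcal O(M^2)$, but
the regret is $\Omega(M^3)$ with probability at least $2p$.
\end{proposition}

\begin{proof}
Take $H=2$, $K=M^2$ and $p=2^{-50M-1}$. All episodes start at $x$. There,
action~1 pays $0$ and leads to $w$ or $z$ with equal probability, while
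action~2 pays $1/4$ and leads to $z$. The states $w$ and $z$ are absorbing and
pay $1$ and $0$. Each use of action~2 at $x$ thus costs $1/4$. Since
$\iota=\Theta(M)$, the bonus is $\mathcal O(t^{-1/2})$ and the right side of
\eqref{eq:main} is $\mathcal O(M^2)$.

With probability $2p$, the first $50M$ draws for action~1 at $x$ all equal
$z$. Assume this, and suppose that the agents, who all act alike, play
action~1 at $x$ in $50$ episodes. Identity \eqref{eq:id} with $q=s=0$ gives
$q_t\le\frac3t\sum_{i\le t}y_i$. A step-2 entry at $z$ is therefore
$\mathcal O(M^{-1/2})$ once its action has been tried. So both actions at $z$
are tried in the first two episodes, and
$V_{m,2}^k(z)=\mathcal O(M^{-1/2})$ for $k\ge3$. The entry of action~1 at $x$
then satisfies
\[
q_{50M}\le\frac{3}{50M}\big(4M+\mathcal O(\sqrt M)\big)<\frac14 .
\]
The entry of action~2 is always at least $1/4$, so action~1 is never played at
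$x$ again. The regret is at least $M(K-50)/4$.
\end{proof}

\subsection{Message passing across cliques with 3 agents}

In the proof of Theorem~\ref{thm}, the $\phi_t$ add up to $\Phi_{h+1}$ because
the sender and the receiver of a sample hold the same table. Without this
property, a receiver can build up a large count on an inflated entry, which it
is then slow to correct.

\begin{proposition}[Outside samples can cause linear regret]\label{prop:out}
Let $j$ in line~\ref{line:clique} of Algorithm~\ref{alg} range over all agents
within $\gamma$ hops, as in \cite{lml}. Use either bonus, with any $c>0$.
There is a deterministic MDP with $S=4$ and $H=3$, and a network with $M=3$,
such that for every $K=49J$ some sequence of initial states gives regret at
least $J-\mathcal O(\iota)$.
\end{proposition}

\begin{proof}
Take the path $1$--$2$--$3$ with $\gamma=1$ and cliques $\{1,2\}$ and $\{3\}$.
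The states $u,z,o$ are absorbing and pay $0$. At the fourth state $x$,
action~1 pays $0$ and leads to $u$, while action~2 pays $1$ and leads to $z$.
Agents start at $o$ unless we say otherwise.

In each of the first $48J$ episodes, exactly one of agents 1 and 2 starts at
$u$. These two agents hold the same entries at $u$, so the sequence of actions
played there does not depend on which of them we choose. Some action is played
at step~3 in at least $24J$ of these episodes. Choose agent~2 in exactly those
episodes. Agent~3 never hears of the other action at that step, so its value
$V_3(u)$ stays at $3$. One of its two step-2 entries at $u$ therefore reaches
a count of at least $12J$ with a value of at least $3$.

In the last $J$ episodes, agent~3 starts at $x$. The entry just described gets
at most $J$ further updates, each with $\alpha_t\le1/(3J)$. It thus remains at
least $3(1-1/(3J))^J\ge2$. Hence agent~3 has $V_2(u)\ge2$ and $Q_1(x,1)\ge2$
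throughout.

Suppose that it plays action~2 at $x$ in $n\ge1$ episodes. These are the only
episodes in which $z$ is visited, and there is one visitor in each. Apply
\eqref{eq:sum} with $q=0$ to its two step-3 entries at $z$, and then to its
two step-2 entries at $z$. This shows that $V_3(z)$, and then $V_2(z)$, sum to
$\mathcal O(\sqrt{n\iota})$ over the $n$ episodes. In each of them
$Q_1(x,2)\ge2$, so applying \eqref{eq:sum} to this entry gives
\[
2n\le\tfrac43n+\mathcal O(\sqrt{n\iota}).
\]
Thus $n=\mathcal O(\iota)$, and each of the other $J-n$ episodes costs $1$.
\end{proof}

\section{Conclusion}

With the learning rate $(H+1)/(H+t)$, the $Q$-learning update telescopes.
Summed from the last time an estimate was well above its true value, it gives
optimism. Summed from the beginning, it bounds the total error. This proves
the corrected theorem of \cite{lml} without any estimate on learning-rate
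weights. We have not determined the best dependence of the start-up cost on
$H$. Also, Proposition~\ref{prop:out} uses initial states that vary between
episodes, and we do not know whether samples from outside a clique are
harmless when the initial states are fixed.

\end{document}
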